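# A Fourth-Root Law for State-Independent Rates of Deterministic Self-Play in Single-Controller Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider single-controller zero-sum stochastic games in which both players observe the state. The transition kernel is known and has uniform mixing time $\tau$. The costs are learned in $N$ rounds of self-play, with exact expected-payoff feedback at every state. We ask which convergence rates hold regardless of the number of states. For deterministic protocols, the best guarantee of the form $\tau^\alpha/N$ has $\alpha=1/4$, up to factors polylogarithmic in $\tau$, $N$ and the numbers of actions. The lower bound uses games with $\Theta(N^2)$ actions, exponentially many states and $\tau=N^2\log N$. For these action counts and this mixing time, the optimal duality gap is $\Theta(\sqrt{\log N/N})$, so predicting an honest opponent gives no speedup. Our upper and lower bounds do not match when $N$ is much larger than $\sqrt\tau$.**

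## I. Introduction

In a single-controller stochastic game [1], [2], both players affect the costs, but only Player 1 affects the state. Guan, Raginsky, Willett and Zois [3] construct stationary strategies for such games by regret minimization in a repeated static game. Their bounds improve when each player can predict the other. Their Player 2 ignores the state, and they leave the removal of this restriction open. We study how much speedup is possible once it is removed, if the guarantee must not depend on the number of states.

For matrix games, $N$ rounds of self-play give a duality gap of $\tilde O(1/N)$ [4], [5]. If the output need not be the average play, the optimal gap in large dimension is $\tilde\Theta(N^{-3/2})$ [6]–[8]. Tsuchiya [9] determined the optimal regret of deterministic self-play, which reaches order $\sqrt N$ when one player has exponentially many actions.

For general zero-sum Markov games, state-independent $\tilde O(1/N)$ rates are known, with polynomial factors in the horizon [10], [11]. For example, the bound of [10] on the total payoff over $H$ stages is $\tilde O(H^5/N)$. Learning with a single controller is studied in [12], [13]. We know of no earlier result that identifies the best dependence on the horizon or mixing time in the single-controller case.

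Let $\mathcal E_N$ be the best duality gap that a deterministic $N$-round protocol can guarantee for known kernels with uniform mixing time $\tau$, action spaces $\mathsf U_1,\mathsf U_2$ and arbitrarily many states. We prove that

$$
\sqrt{\frac{\log|\mathsf U_1|}{N}}\min\Big\{1,\frac1N\sqrt{\frac{\tau}{\log N}}\Big\}
\;\lesssim\;\mathcal E_N\;\lesssim\;
\min\Big\{\sqrt{\frac{\log|\mathsf U_1|}{N}},\ \frac{\tau^{1/4}\log^7(\tau N|\mathsf U_1||\mathsf U_2|)}{N}\Big\}.
$$

The lower bound assumes $|\mathsf U_1|,|\mathsf U_2|\ge1300N^2$ and $|\mathsf U_1|\le e^N$. It holds even if the players share all their observations. Thus the slow rate of matrix games extends to these games with no dependence on the states or the mixing time, while a $1/N$ rate costs a factor $\tau^{1/4}$.

Our lower bound hides a chain of rank-one terms from the players, as in [7], [9], [14]. The new ingredient is a family of statistical tests, stored in the state, that repeatedly shorten the chain. The first upper bound is mirror descent with conditional relative entropy [15], [16], analyzed in the spirit of relative continuity [17]. The second combines cutting planes [18], optimistic mirror descent [5] and a multistep value update related to [19]. Its analysis uses a decreasing random iteration index, like the certified policies of [20]. The exponent $1/4$ comes from bounding how much the state reveals about that index.

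*Notation.* $\mathcal P(\mathsf Y)$ is the probability simplex on $\mathsf Y$, $D$ is relative entropy, and $\operatorname{sp}(h)=\max h-\min h$. Logarithms are natural, and $\lesssim$ and $O(\cdot)$ hide absolute constants. For nonnegative vectors, put $\mathsf h(\beta,\beta')=\|\sqrt\beta-\sqrt{\beta'}\|_2^2$. This function is homogeneous and subadditive in the pair $(\beta,\beta')$. It is at most $\|\beta-\beta'\|_1$, and at most $D(\beta\|\beta')$ when the total masses agree.

## II. Problem formulation

The state space $\mathsf X$ is finite, and each player has finitely many actions, at least two. Player 1 pays Player 2 the cost $c(x,u,b)\in[0,1]$, where $u\in\mathsf U_1$ and $b\in\mathsf U_2$. The next state has law $K(\cdot|x,u)$, and we write $Kh(x,u)=\sum_yK(y|x,u)h(y)$.

Stationary policies are families $P=(P_x)$ and $Q=(Q_x)$ of mixed actions. Let $K_P$ be the transition matrix under $P$. As in [3], we assume *uniform mixing*: for some $\tau\ge1$,

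$$\|\pi K_P-\pi'K_P\|_1\le e^{-1/\tau}\|\pi-\pi'\|_1\quad\text{for all }P\text{ and all }\pi,\pi'\in\mathcal P(\mathsf X).\tag{1}$$

Let $\pi_P$ be the unique invariant law of $K_P$. The measures $\pi_P\otimes P$ form the state-action polytope $\mathcal S$. Define

$$J(P,Q)=\sum_{x,u,b}\pi_P(x)P_x(u)Q_x(b)c(x,u,b),\qquad \phi_x(p)=\max_b\sum_up(u)c(x,u,b).$$

Then $\max_QJ(P,Q)=\sum_x\pi_P(x)\phi_x(P_x)$. The value is $V=\min_P\max_QJ(P,Q)$, and

$$\operatorname{gap}(P,Q)=\max_{Q'}J(P,Q')-\min_{P'}J(P',Q)\ \ge\ |J(P,Q)-V|.\tag{2}$$

The players know $K$ but not $c$. They interact for $N\ge2$ rounds:

> **for** $t=1,\dots,N$
>
> - The players choose stationary policies $P_t$ and $Q_t$.
> - Player 1 observes $f_t(x,u)=\sum_bQ_{t,x}(b)c(x,u,b)$ for all $x,u$.
> - Player 2 observes $g_t(x,b)=\sum_uP_{t,x}(u)c(x,u,b)$ for all $x,b$.
>
> **output** a pair $(\hat P,\hat Q)$

A *protocol* chooses the moves and the output as deterministic functions of all earlier feedback. We count rounds, not computation. The repeated game of [3] is the special case in which $Q_{t,x}$ does not depend on $x$ and Player 2 sees only the $\pi_{P_t}$-average of $g_t$. For given $\tau,\mathsf U_1,\mathsf U_2$, set

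$$\mathcal E_N=\sup_{(\mathsf X,K)\text{ satisfying (1)}}\ \inf_{\text{protocols}}\ \sup_c\ \operatorname{gap}(\hat P,\hat Q).$$

We record two standard facts. The second transfers our upper bounds to the value $V_T(x)$ of the $T$-stage average-cost game.

**Proposition 1.** *(a) Let each $\ell_x$ be continuous on a nonempty compact subset of $\mathcal P(\mathsf U_1)$ and $+\infty$ elsewhere. The operator*

$$(\mathcal B_\ell Y)(x)=\min_p\{\ell_x(p)+\langle p,KY(x,\cdot)\rangle\}$$

*is monotone, commutes with adding constants, and contracts $\operatorname{sp}$ by the factor $e^{-1/\tau}$. Hence $\mathcal B_\ell h=\lambda+h$ for some function $h$ and constant $\lambda$.*

*(b) In the $T$-stage game from any state $x$, each of $P$ and $Q$ guarantees $V_T(x)$ to within $\operatorname{gap}(P,Q)+2(\tau+1)/T$ against every behavioral strategy of the opponent.*

*Proof.* (a) The first two properties are immediate. For $x\ne x'$, let $P$ use the minimizer for $Y'$ at $x$ and the minimizer for $Y$ at $x'$. Then

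$$(\mathcal B_\ell Y-\mathcal B_\ell Y')(x)-(\mathcal B_\ell Y-\mathcal B_\ell Y')(x')\le K_P(Y-Y')(x)-K_P(Y-Y')(x').$$

By (1), the right side is at most $e^{-1/\tau}\operatorname{sp}(Y-Y')$. Banach's theorem, applied modulo constants, gives $(\lambda,h)$.

(b) Under $P$, the state follows $K_P$ whatever Player 2 does. By (1) and $\sum_{l\ge0}e^{-l/\tau}\le\tau+1$, the expected average cost is at most $\max_{Q'}J(P,Q')+(\tau+1)/T$.

Next, apply (a) to the expected one-stage cost against $Q$. Here $\lambda=\min_{P'}J(P',Q)$ and $\operatorname{sp}(h)\le1+e^{-1/\tau}\operatorname{sp}(h)$, so $\operatorname{sp}(h)\le\tau+1$. Summing the Bellman inequality shows that $Q$ guarantees at least $\lambda-(\tau+1)/T$. The value $V_T(x)$ lies between the two guarantees. □

## III. A lower bound for all deterministic protocols

**Theorem 1.** *Suppose $1300N^2\le|\mathsf U_1|\le e^N$ and $|\mathsf U_2|\ge1300N^2$. Then, for every $\tau\ge1$,*

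$$\mathcal E_N\gtrsim\sqrt{\frac{\log|\mathsf U_1|}{N}}\ \min\Big\{1,\frac1N\sqrt{\frac\tau{\log N}}\Big\}.$$

We build two cost functions that produce the same feedback but have different values. In this section, put $m=|\mathsf U_1|$, $b_N=\lceil2^{14}\log N\rceil$, and

$$M=\max\Big\{1,\min\Big\{N,\Big\lfloor\sqrt{\tau/(2b_N)}\Big\rfloor\Big\}\Big\},\qquad w=\Big\lceil\frac{N+2}M\Big\rceil,\qquad n=Mw,$$

$$a=\sqrt{\frac{\log m}{8n}},\qquad \sigma=\sqrt{\frac{2\log(2m)}w}.$$

Then $N+2\le n\le4N$, $2a\le1$ and $\sigma^2/a^2\le32M$. Split $\{1,\dots,n\}$ into $M$ *windows* of $w$ consecutive indices.

### A. Vectors hidden from earlier moves

Parts (a) and (b) of the next lemma follow the multiplicative construction of [9]. The proof uses the vertex argument of [21], and part (c) uses the hyperbolic cosine potential of [22].

**Lemma 1.** *Suppose $P_1,\dots,P_n\in\mathcal P(\mathsf U_1)$ arrive one at a time. One can choose $v_t\in[-1,1]^{\mathsf U_1}$, depending only on $P_1,\dots,P_t$, so that:*

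*(a) $\langle P_s,v_t\rangle=0$ for $s\le t$;*

*(b) some $p^*\in\mathcal P(\mathsf U_1)$ satisfies $\langle p^*,v_t\rangle=a$ for all $t$;*

*(c) the average $\bar v_i$ of the vectors in window $i$ satisfies $\|\bar v_i\|_\infty\le\sigma$.*

*Proof.* Products and functions of vectors are taken coordinatewise. Let $p_0$ be uniform. At step $t$, let $S$ be the sum of the earlier vectors in the window of $t$. Let $v$ be a vertex of the polytope of points in $[-1,1]^m$ orthogonal to

$$P_1,\dots,P_t,\qquad p_{t-1},\qquad p_{t-1}^2,\qquad p_{t-1}v_s\ \ (1\le s<t),\qquad \sinh(\sigma S).$$

There are $2t+2\le9N$ equations, so all but at most $9N$ coordinates of $v$ are $\pm1$.

Set $p_t=p_{t-1}(1+2av)$. This is a probability vector, and $\|p_t\|_2^2\le(1+4a^2)\|p_{t-1}\|_2^2$. Hence $\|p_t\|_2^2\le e^{4a^2n}/m=m^{-1/2}$ throughout. By Cauchy–Schwarz, the exceptional coordinates have $p_{t-1}$-mass at most $\sqrt{9N}\,m^{-1/4}\le1/2$. Therefore $\kappa=\langle p_{t-1},v^2\rangle\in[1/2,1]$.

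Set $v_t=v/(2\kappa)$, which satisfies (a). We have $\langle p_t,v_t\rangle=a$ and $\langle p_t,v_s\rangle=\langle p_{t-1},v_s\rangle$ for $s<t$. So (b) holds with $p^*=p_n$.

By convexity,

$$\cosh(\sigma S+\sigma v_t)\le\cosh(\sigma S)\cosh\sigma+v_t\sinh(\sigma S)\sinh\sigma.$$

The last term sums to zero over the coordinates. Thus $\sum_u\cosh(\sigma w\bar v_i(u))\le me^{w\sigma^2/2}$. This gives $\sigma w\|\bar v_i\|_\infty\le\log(2m)+w\sigma^2/2=w\sigma^2$, proving (c). □

### B. Two games with the same feedback

*The kernel.* If $M=1$, use a single state. Otherwise put $B=Mb_N$ and $H=2MB\le\tau$, and let $\mathsf X$ be the set of words over $\mathsf U_1$ of length at most $H$. With probability $1-e^{-1/H}$, the next state is the empty word. With the remaining probability, Player 1's action is appended, unless the word already has length $H$, in which case it is unchanged. This kernel satisfies (1). Split the positions $0,\dots,H-1$ into $2M$ *blocks* of length $B$.

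*The hidden vectors.* Fix a protocol, and let it play its output in rounds $N+1,\dots,n$. Choose $n$ disjoint groups of $n+1$ actions in $\mathsf U_2$. At least one action is left over. After seeing $(P_t,Q_t)$, choose the following at every state $x$:

- a vector $v_{x,t}$, by applying Lemma 1 to $P_{1,x},P_{2,x},\dots$;
- a vector $d_{x,t}\in[-1,1]^{\mathsf U_2}$ that is supported on group $t$, is orthogonal to $Q_{1,x},\dots,Q_{t,x}$, and has an entry equal to $1$.

The second vector exists because $t<n+1$. Put $v_{x,0}\equiv a$.

*The alarms.* Let $x=u_0\cdots u_{l-1}$, and let $x_j$ be its prefix of length $j$. For $i<M$, *alarm $i$ is on at $x$* if some block contained in $\{0,\dots,l-1\}$ satisfies

$$\frac1B\sum_{j\in\text{block}}\bar v_{x_j,i}(u_j)\le\frac a2.\tag{3}$$

An alarm stays on as the word grows. Alarm $M$ is off everywhere in Game 0 and on everywhere in Game 1. Set $\chi_t(x)=0$ if $t=iw$ and alarm $i$ is on at $x$. Otherwise set $\chi_t(x)=1$.

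*The costs.* Define

$$c(x,u,b)=\frac12+\frac14\sum_{t=1}^nd_{x,t}(b)\big[v_{x,t-1}(u)-\chi_t(x)v_{x,t}(u)\big].\tag{4}$$

The groups are disjoint, so $c\in[0,1]$.

Term $t$ of (4), including $\chi_t$, depends only on vectors chosen in rounds $1,\dots,t$. It contributes nothing to the feedback of a round $r<t$, because

$$\langle Q_{r,x},d_{x,t}\rangle=\langle P_{r,x},v_{x,t-1}\rangle=\langle P_{r,x},v_{x,t}\rangle=0.$$

We can therefore answer round $r$ using terms $1,\dots,r$, and the answers agree with the final cost function.

The two games differ only in term $n$, and $n>N+1$. The protocol thus has the same output in both, and the same feedback in round $N+1$. In particular, $J(\hat P,\hat Q)$ is the same in both games.

### C. The values of the two games

*Proof of Theorem 1.* Put $\rho_x(p)=4\phi_x(p)-2$ and $z_t=\langle p,v_{x,t}\rangle$. The leftover action and the unit entries of the $d_{x,t}$ give

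$$\rho_x(p)\ge0,\qquad \rho_x(p)\ge z_{t-1}-\chi_t(x)z_t\quad(1\le t\le n).$$

If alarm $i$ is on at $x$, downward induction gives $z_s\le(iw-s)\rho_x(p)$ for $0\le s<iw$. Consequently,

$$\rho_x(p)\ge a/w\ \text{ if }i=1,\qquad\quad\langle p,\bar v_{x,i-1}\rangle\le2w\rho_x(p)\ \text{ if }i\ge2.\tag{5}$$

The mixed action $p_x^*$ of Lemma 1 has $z_t=a$ for all $t$. Hence $\rho_x(p^*_x)\le a$, and $\rho_x(p_x^*)=0$ if no alarm is on.

If $M=1$, these facts show that the two values differ by at least $a/(4w)$. Suppose now that $M\ge2$.

Given a policy $P$, grow a word without resets: $X_0$ is empty, $U_l\sim P_{X_l}$, and $X_{l+1}=X_lU_l$. Then $\pi_P$ is a mixture of the laws of $X_0,\dots,X_H$. Each $l<H$ has weight $(1-e^{-1/H})e^{-l/H}\ge1/(eH)$.

Let $A$ be the event that, for every block and every window $i$,

$$\Big|\frac1B\sum_{l\in\text{block}}\big(\bar v_{X_l,i}(U_l)-\langle P_{X_l},\bar v_{X_l,i}\rangle\big)\Big|\le\frac a4.$$

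Lemma 1(c) and the Azuma–Hoeffding inequality give

$$\Pr(A^c)\le4M^2e^{-Ba^2/(32\sigma^2)}\le4M^2N^{-16}\le\frac1{200w}.$$

*Game 0.* Take $P_x=p_x^*$. On $A$, every average in (3) is at least $3a/4$, so no alarm turns on. The value $V^0$ therefore satisfies $4V^0-2\le a/(200w)$.

*Game 1.* Take any $P$ and work on $A$. Call a block *cheap* if the average of $\rho_{X_l}(P_{X_l})$ over it is below $a/(8w)$. Let $i$ be the lowest alarm that is on at the start of a cheap block. Such an alarm exists because alarm $M$ is always on.

By (5), $i\ge2$, and the average in (3) for window $i-1$ is at most $a/4+a/4$. So alarm $i-1$ is on after the block. It follows that at most $M-1$ of the $2M$ blocks are cheap, and

$$\sum_{l<H}\rho_{X_l}(P_{X_l})\ge\frac{MBa}{8w}=\frac{Ha}{16w}.$$

Since $\rho\ge0$, we obtain $4V^1-2\ge0.995\,a/(16ew)\ge a/(44w)$.

In all cases $V^1-V^0\ge a/(240w)$. By (2), the gap is at least $a/(480w)$ in one of the games. Finally, $a/w=aM/n$, $n\le4N$ and $M\gtrsim\min\{N,\sqrt{\tau/\log N}\}$. □

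The proof applies equally to any deterministic estimate of $V$. It uses more than $m^H$ states when $M\ge2$, so it does not exclude fast rates with a polylogarithmic factor in $|\mathsf X|$.

## IV. Protocols with state-independent rates

### A. A rate that does not depend on the mixing time

**Theorem 2.** *For every $\tau\ge1$, $\ \mathcal E_N\le2\sqrt{\log|\mathsf U_1|/(N-1)}$.*

*Proof.* Let $n=\lfloor N/2\rfloor$ and $\eta=\sqrt{n/(2\log|\mathsf U_1|)}$. Let $P_1$ be uniform. In iteration $t=1,\dots,n$, Player 1 plays $P_t$ twice. In the second round, Player 2 plays a best response $Q_t$ at every state. The resulting feedback $f_t$ satisfies $\langle P_{t,x},f_t(x,\cdot)\rangle=\phi_x(P_{t,x})$.

Apply Proposition 1(a) to $\ell_x(p)=\langle p,f_t(x,\cdot)\rangle+\eta D(p\|P_{t,x})$. Let $(\lambda_t,h_t)$ be the solution and $P_{t+1}$ the minimizing policy. The Gibbs formula gives

$$f_t(x,u)+Kh_t(x,u)-h_t(x)-\lambda_t=\eta\log\frac{P_{t,x}(u)}{P_{t+1,x}(u)}.$$

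Integrating against any $\mu\in\mathcal S$ cancels $h_t$:

$$\langle\mu,f_t\rangle-\lambda_t=\eta\langle\mu,\log(P_t/P_{t+1})\rangle.\tag{6}$$

Let $\hat Q=\frac1n\sum_tQ_t$. Summing (6) yields

$$\min_PJ(P,\hat Q)\ge\frac1n\sum_t\lambda_t-\frac{\eta\log|\mathsf U_1|}n.$$

Since the costs lie in $[0,1]$, Pinsker's inequality gives

$$\phi_x(P_{t+1,x})-\langle P_{t+1,x},f_t(x,\cdot)\rangle\le\|P_{t+1,x}-P_{t,x}\|_1\le\eta D(P_{t+1,x}\|P_{t,x})+\frac1{2\eta}.$$

Average this over $\pi_{P_{t+1}}$, and use (6) with $\mu_{t+1}=\pi_{P_{t+1}}\otimes P_{t+1}$. We get $\max_QJ(P_{t+1},Q)\le\lambda_t+1/(2\eta)$.

Let $\hat P$ be the policy induced by $\frac1n\sum_t\mu_{t+1}$. The worst-case cost is convex in the occupation measure. So the gap is at most $1/(2\eta)+\eta\log|\mathsf U_1|/n=\sqrt{2\log|\mathsf U_1|/n}$. □

### B. A fast rate using predictions

**Theorem 3.** *For every $\tau\ge1$, $\ \mathcal E_N\lesssim\tau^{1/4}\log^7(\tau N|\mathsf U_1||\mathsf U_2|)/N$.*

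Fix $\varepsilon\in(0,1)$ and put $\Lambda=\log(e\tau|\mathsf U_1||\mathsf U_2|/\varepsilon)$. It suffices to reach gap $12\varepsilon$ in $O(\tau^{1/4}\Lambda^7/\varepsilon)$ rounds. Theorem 2 does this if $\varepsilon>\tau^{-1/4}$, so assume $\varepsilon\le\tau^{-1/4}$. For the rest of this section, set

$$k=\lceil2\sqrt\tau\rceil,\quad H=k^2,\quad\gamma=1-\frac1H,\quad\eta=\frac\varepsilon\Lambda,\quad w=\Big\lceil\frac{C_0\Lambda^4}{\varepsilon\sqrt k}\Big\rceil,\quad n=8kw,$$

where $C_0$ is a large absolute constant. Then $n=O(\tau^{1/4}\Lambda^4/\varepsilon)$.

*Models.* After one arbitrary round, the feedback determines convex functions $\underline\phi_x\le\phi_x\le\overline\phi_x$:

- The *lower model* $\underline\phi_x(p)$ is the maximum of $\langle p,f(x,\cdot)\rangle$ over all feedback $f$ seen so far.
- The *upper model* $\overline\phi_x$ equals $\phi_x$ on the convex hull of Player 1's past moves at $x$, and $+\infty$ elsewhere. By linearity, it is determined by Player 2's feedback.

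Let $p^\circ$ be uniform on $\mathsf U_1$. For a family $\psi=(\psi_x)$, let $S_\psi=\mathcal B_\ell$ with $\ell_x=\psi_x+\eta D(\cdot\|p^\circ)$. The regularization term lies in $[0,\varepsilon]$. For $h:\mathsf X\to\mathbb R$, let $W[\psi,h]$ be the unique solution of

$$W=S_\psi(\gamma W+(1-\gamma)h).$$

It is monotone in $\psi$. The *width* is $\max_x(W[\overline\phi,h]-W[\underline\phi,h])(x)$. For fixed $h$, further rounds cannot increase it.

*One phase.* Fix $h$. A player whose move is not specified repeats the previous one. Player 1 first computes $W_0=W[\underline\phi,h]$ and plays its minimizing policy $P_0$, which produces feedback $g_0$. The width is now at most $H$, because $\overline\phi_x(P_{0,x})\le\underline\phi_x(P_{0,x})+1$. Put $(\psi_t,W_t,P_t)=(\underline\phi,W_0,P_0)$ for $t\le0$.

Let $\delta=\varepsilon/8$, $L=\log(|\mathsf U_2|/\delta)$ and $\mathcal T=\{q\in\mathcal P(\mathsf U_2):q\ge\delta/|\mathsf U_2|\}$. Restricting to $\mathcal T$ is the tracking device of [23]. Let $\Theta$ be the set of powers of two in $[1/(2n),2L/\delta]$, so that $|\Theta|=O(\Lambda)$. Iteration $t=1,\dots,2n$ has two steps.

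1. For each $\theta\in\Theta$, Player 2 spends one round playing $q_t^\theta$ at each state $x$. Here $z_0^\theta$ is uniform and
$$q_t^\theta=\arg\max_{q\in\mathcal T}\{\theta\langle q,g_{t-1}(x,\cdot)\rangle-D(q\|z^\theta_{t-1})\},\qquad z_t^\theta=\arg\max_{q\in\mathcal T}\{\theta\langle q,g_t(x,\cdot)\rangle-D(q\|z^\theta_{t-1})\}.$$
The update of $z_t^\theta$ takes place after step 2.

2. Let $\psi_t$ be the current lower model. Player 1 solves
$$W_t=S_{\psi_t}\Big(\gamma\Big(1-\frac1k\Big)W_t+\frac\gamma{kw}\sum_{s=1}^wW_{t-s}+(1-\gamma)h\Big)\tag{7}$$
and plays the minimizing policy $P_t$. We write $g_t$ for Player 2's feedback in this round.

### C. Analysis of one phase

Let $\Delta$ be the width just after $P_0$ is played. Let $\underline W$ and $\overline W$ be $W[\underline\phi,h]$ and $W[\overline\phi,h]$ at the end of the phase.

The right side of (7) is a monotone contraction in $W_t$, and the models $\psi_t$ increase. By induction, $W_t$ is nondecreasing in $t$. Then (7) gives $W_t\le S_{\psi_{2n}}(\gamma W_t+(1-\gamma)h)$, so

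$$W_0\le W_1\le\dots\le W_{2n}\le\underline W\le\overline W\le W_0+\Delta.\tag{8}$$

For the analysis, fix $x_0\in\mathsf X$ and define a Markov chain $(X_l,I_l)$. It starts at $X_0=x_0$, with $I_0$ uniform on $\{n+1,\dots,2n\}$. The state moves according to $K_{P_{I_l}}$. Independently, the index stays fixed with probability $1-1/k$, and otherwise decreases by a uniform element of $\{1,\dots,w\}$. For all $t\le2n$, including $t\le0$,

$$W_t(x)=\psi_{t,x}(P_{t,x})+\eta D(P_{t,x}\|p^\circ)+\mathbb E_{x,t}\big[\gamma W_{I_1}(X_1)+(1-\gamma)h(X_1)\big],\tag{9}$$

where $\mathbb E_{x,t}$ starts the chain at $(x,t)$. Define

$$\beta_t(x)=\sum_{l\ge0}\gamma^l\Pr(X_l=x,I_l=t),\qquad t\in\mathbb Z.$$

These weights have total mass $H$ and vanish for $t>2n$. For such $t$, put $P_t=P_{2n}$. We first show that the weights vary slowly in $t$.

**Lemma 2.** *Put $D_{t,d}(x)=D(P_{t,x}\|P_{t-d,x})$ and $\Gamma=8(H+\Delta/\eta)/w$. For every integer $d\ge1$,*

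$$\sum_{t\in\mathbb Z}\langle\beta_t,D_{t,d}\rangle\le\frac{d\Delta}{\eta n},\qquad\quad\sum_{t\in\mathbb Z}\mathsf h(\beta_t,\beta_{t-d})\le d\,\Gamma.$$

*Proof.* We use the standard three-point inequality. If $p^*$ minimizes a polyhedral convex function plus $\eta D(\cdot\|p^\circ)$ over the simplex, then the objective at $p$ exceeds the minimum by at least $\eta D(p\|p^*)$.

Apply this to the problem defining $W_{t-d}(x)$, at $p=P_{t,x}$. With (9) and $\psi_t\ge\psi_{t-d}$, it gives

$$(W_t-W_{t-d})(x)\ge\eta D_{t,d}(x)+\gamma\,\mathbb E_{x,t}\big[(W_{I_1}-W_{I_1-d})(X_1)\big].$$

Iterating along the chain and using (8), we obtain the first bound:

$$\eta\sum_t\langle\beta_t,D_{t,d}\rangle\le\frac1n\sum_{t=n+1}^{2n}(W_t-W_{t-d})(x_0)\le\frac{d\Delta}n.$$

For the second bound, put $\alpha=\gamma(1-1/k)$ and $R_t=\sum_{l\ge0}\alpha^lK_{P_t}^l$. The row sums of $R_t$ are at most $k$. We have $\beta_t=\iota_tR_t$, where

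$$\iota_t=\frac{\mathbf 1\{n<t\le2n\}}n\,\mathbf 1_{x_0}+\frac\gamma{kw}\sum_{s=1}^w\beta_{t+s}K_{P_{t+s}}.$$

Hence $\sum_t\|\iota_t-\iota_{t-1}\|_1\le2/n+2H/(kw)\le4k/w$. It follows that

$$\sum_t\mathsf h(\iota_tR_{t-d},\iota_{t-d}R_{t-d})\le k\sum_t\|\iota_t-\iota_{t-d}\|_1\le\frac{4Hd}w.$$

Subadditivity of $\mathsf h$, data processing and the chain rule for relative entropy give

$$\mathsf h(\iota_tR_t,\iota_tR_{t-d})\le\sum_l\alpha^l\sum_{i<l}\langle\iota_tK_{P_t}^i,D_{t,d}\rangle\le k\langle\beta_t,D_{t,d}\rangle.$$

Since $\sqrt{\mathsf h}$ is a metric, $\sum_t\mathsf h(\beta_t,\beta_{t-d})\le8Hd/w+2kd\Delta/(\eta n)\le d\,\Gamma$. □

Player 2 does not know the weights $\beta$. The next lemma shows that Player 2's regret under those weights is nevertheless small.

**Lemma 3.** *If $C_0$ is large enough, then*

$$\mathcal R:=\sum_x\max_b\sum_{t=1}^{2n}\beta_t(x)\big[g_t(x,b)-\psi_{t,x}(P_{t,x})\big]\le\frac\Delta4+\frac{\varepsilon H}2.$$

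*Proof. Step 1: regret on intervals.* Put $\kappa_t(x)=\|g_t(x,\cdot)-g_{t-1}(x,\cdot)\|_\infty^2$. The one-step inequality for optimistic mirror descent [5] states that, for $q\in\mathcal T$,

$$\langle q-q_t^\theta,g_t(x,\cdot)\rangle\le\frac{D(q\|z_{t-1}^\theta)-D(q\|z_t^\theta)}\theta+\frac\theta2\kappa_t(x).$$

Let $b_x$ attain the maximum in $\mathcal R$. Take $q$ to be the mixture of $b_x$ and the uniform law, with weights $1-\delta$ and $\delta$. Note that $D(q\|z)\le L$ on $\mathcal T$, and that $\psi_{t,x}(P_{t,x})\ge\langle q_t^\theta,g_t(x,\cdot)\rangle$ for every $\theta\in\Theta$.

Sum over an interval $I$, and choose $\theta\in\Theta\cap[\theta_I,2\theta_I]$, where $\theta_I=\min\{L/\delta,\,(L/\sum_{t\in I}\kappa_t(x))^{1/2}\}$. With $r_t(x)=g_t(x,b_x)-\psi_{t,x}(P_{t,x})-2\delta$, we get

$$\sum_{t\in I}r_t(x)\le2\Big(L\sum_{t\in I}\kappa_t(x)\Big)^{1/2}.\tag{10}$$

Set $r_t=\kappa_t=0$ outside $\{1,\dots,2n\}$, so that (10) holds for all integer intervals. Pinsker's inequality gives $\kappa_t\le D_{t,1}/2$. By Lemma 2,

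$$\mathcal V:=\sum_t\langle\beta_t,\kappa_t\rangle\le\frac\Delta{2\eta n},\qquad\text{so}\qquad\sqrt{\Gamma\mathcal V}\le\frac{H+\Delta/\eta}{w\sqrt k}.\tag{11}$$

*Step 2: oscillation on a dyadic grid.* Let $j_*=\lceil\log_2(2w)\rceil$. For an offset $s$ and $0\le j\le j_*$, the *cells of level $j$* are the intervals $[t,t+2^j)$ with $t\in s+2^j\mathbb Z$. Put

$$A_j=\sum_{t\in s+2^j\mathbb Z}\mathsf h(\beta_t,\beta_{t-2^j}).$$

By Lemma 2, the average of $A_j$ over $s\in\{0,\dots,2^{j_*}-1\}$ is at most $\Gamma$. We may therefore fix $s$ with $\sum_{j<j_*}\sqrt{A_j}\le j_*\sqrt\Gamma$.

Let $o_I(x)=\max_{t\in I}|\sqrt{\beta_t(x)}-\sqrt{\beta_{\min I}(x)}|$. Let $O_j$ be the Euclidean norm of $(o_I(x))$ over all states and all cells of level $j$. Splitting a cell into its halves and using Minkowski's inequality gives $O_{j+1}\le O_j+\sqrt{A_j}$. Since $O_0=0$, every $O_j$ is at most $j_*\sqrt\Gamma$.

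Let $m_I(x)=\min_{t\in I}\sqrt{\beta_t(x)}$. Write $I^+$ for the parent of $I$, and set $m_{I^+}=0$ at the top level. At every level $j$,

$$\sum_x\sum_{I\text{ of level }j}\big(m_I(x)-m_{I^+}(x)\big)^2\le4j_*^2\,\Gamma.\tag{12}$$

Below the top, this holds because $0\le m_I-m_{I^+}\le2o_{I^+}$, and the difference vanishes for one of the two children. At the top, the sum is at most $2^{-j_*}H\le\Gamma$.

*Step 3: decomposition of the weights.* We have $\beta_t=\sum_{I\ni t}(m_I^2-m_{I^+}^2)$, and all terms are nonnegative. By (10),

$$\sum_t\langle\beta_t,r_t\rangle\le4\sqrt L\sum_x\sum_I\big(m_I(x)-m_{I^+}(x)\big)\Big(\sum_{t\in I}\beta_t(x)\kappa_t(x)\Big)^{1/2}\le16j_*^2\sqrt{L\Gamma\mathcal V}.$$

The last step uses Cauchy–Schwarz and (12) at each of the $j_*+1\le2j_*$ levels.

Now $j_*=O(\Lambda+\log C_0)$ and $L=O(\Lambda)$. A large $C_0$ therefore ensures $16j_*^2\sqrt L\le\eta w\sqrt k/4$. By (11),

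$$\mathcal R\le\frac{\eta H+\Delta}4+2\delta H\le\frac\Delta4+\frac{\varepsilon H}2.\qquad\square$$

**Lemma 4.** *At the end of the phase, the width is at most $(\Delta+\varepsilon H)/2$.*

*Proof.* In the minimization defining $\overline W(x)$, use the average of $P_{1,x},\dots,P_{2n,x}$ with weights proportional to $\beta_t(x)$. The upper model is exact at this point. Convexity of $D$ gives

$$\sum_{t\ge1}\beta_t(x)\overline W(x)\le\max_b\sum_{t\ge1}\beta_t(x)g_t(x,b)+\sum_{t\ge1}\beta_t(x)\Big[\eta D(P_{t,x}\|p^\circ)+K_{P_t}\big(\gamma\overline W+(1-\gamma)h\big)(x)\Big].$$

This also holds if all the weights at $x$ vanish. Subtract (9), weighted by $\beta_t(x)$, and sum over $x$. With $Z_l=(\overline W-W_{I_l})(X_l)$ and $\zeta=\min\{l:I_l\le0\}$, the result is

$$\mathbb E\sum_{l<\zeta}\gamma^l(Z_l-\gamma Z_{l+1})\le\mathcal R.$$

The sum telescopes. By (8),

$$(\overline W-\underline W)(x_0)\le\mathbb EZ_0\le\mathcal R+\Delta\,\mathbb E\gamma^\zeta.$$

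Moreover, $n\gamma^\zeta\le\sum_l\gamma^l(I_l-I_{l+1})$, and the right side has mean at most $Hw/k=n/8$. Hence $\mathbb E\gamma^\zeta\le1/8$. Since $x_0$ was arbitrary, Lemma 3 completes the proof. □

### D. From phases to stationary strategies

*Proof of Theorem 3.* Put $h_0=0$. Given $h_i$, run $\lceil\log_2(1/\varepsilon)\rceil$ phases with $h=h_i$, and set $h_{i+1}=W[\underline\phi,h_i]$. The width starts at most $H$, so by Lemma 4 it ends at most $2\varepsilon H$. In particular,

$$0\le W[\phi,h_i]-h_{i+1}\le2\varepsilon H.$$

Let $\xi=\operatorname{sp}(W[\phi,h]-W[\phi,h'])$. Proposition 1(a) gives $\xi\le e^{-1/\tau}(\xi+\operatorname{sp}(h-h')/H)$. Hence $\xi\le\operatorname{sp}(h-h')(\tau+1)/H\le\operatorname{sp}(h-h')/2$. Therefore

$$\operatorname{sp}(h_{i+1}-h_i)\le\tfrac12\operatorname{sp}(h_i-h_{i-1})+4\varepsilon H.$$

Since $\operatorname{sp}(h_1-h_0)\le2H$, stage $i=\lceil\log_2(2/\varepsilon)\rceil$ ends with functions $h,\underline W,\overline W$ satisfying

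$$\operatorname{sp}(\underline W-h)\le9\varepsilon H,\qquad\overline W-\underline W\le2\varepsilon H.\tag{13}$$

Let $\hat P$ be the minimizing policy in $\overline W=S_{\overline\phi}(\gamma\overline W+(1-\gamma)h)$. Integrating this equation against $\pi_{\hat P}$ gives

$$\max_QJ(\hat P,Q)\le\max_x(\overline W-h)(x)/H.$$

By the minimax theorem, at each $x$ some mixture $\hat Q_x$ of Player 2's past moves satisfies

$$\sum_b\hat Q_x(b)c(x,u,b)+K\big(\gamma\underline W+(1-\gamma)h\big)(x,u)\ge\underline W(x)-\varepsilon\quad\text{for all }u.$$

The term $\varepsilon$ accounts for the regularization. Integrating against any $\mu\in\mathcal S$ gives

$$\min_PJ(P,\hat Q)\ge\min_x(\underline W-h)(x)/H-\varepsilon.$$

By (13), the gap is at most $12\varepsilon$. There are $O(\Lambda^2)$ phases of $O(n\Lambda)$ rounds each, for a total of $O(\tau^{1/4}\Lambda^7/\varepsilon)$ rounds. □

In this protocol, each player chooses moves from that player's own feedback. The observations are pooled only to form the output.

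**Corollary 1.** *(a) If the action spaces satisfy the conditions of Theorem 1 and $\tau\ge N^2\log N$, then $\mathcal E_N=\Theta(\sqrt{\log|\mathsf U_1|/N})$.*

*(b) There exist constants $C,p$ such that*

$$\mathcal E_N\le C\,\tau^\alpha\log^p(\tau N|\mathsf U_1||\mathsf U_2|)/N$$

*holds for all $\tau,N,\mathsf U_1,\mathsf U_2$ if and only if $\alpha\ge1/4$.*

*Proof.* Part (a) combines Theorems 1 and 2. Sufficiency in (b) is Theorem 3. For necessity, take $|\mathsf U_1|=|\mathsf U_2|=1300N^2$ and $\tau=N^2\log N$, with $N$ large. By (a), $N^{-1/2}$ is at most $N^{2\alpha-1}$ times a polylogarithmic factor. Letting $N\to\infty$ gives $\alpha\ge1/4$. □

## V. Conclusion

We studied deterministic self-play in uniformly mixing single-controller games with a known kernel and a state-observing Player 2. The rate $\sqrt{\log|\mathsf U_1|/N}$ holds with no dependence on the number of states or the mixing time. For slowly mixing kernels it is optimal, even with polynomially many actions. A state-independent $1/N$ rate is also attainable, and its optimal dependence on the mixing time is $\tau^{1/4}$, up to logarithmic factors.

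Two questions remain open. First, when $N$ is much larger than $\sqrt\tau$ and the action spaces are as in Theorem 1, we only place $\mathcal E_N$ between $\sqrt\tau/N^{3/2}$ and $\tau^{1/4}/N$, up to logarithms. Second, our hard costs are built from the protocol's own moves, so Theorem 1 does not cover randomized protocols.
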